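# Straggler Mitigation with MDS Codes of Random Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aktaş and Soljanin showed that, for a job of $k$ tasks with shifted-exponential or Pareto execution times, an MDS code is at least as good in cost and latency as replication with the same number of tasks. We remove the assumption on the distribution and widen the class of competitors. As in their model, all tasks, coded or not, have i.i.d. execution times, and launching, canceling and decoding are instantaneous. We answer three questions.

1) *Does coding beat replication for every distribution?* It does if the code length is random. Take any scheme that acts only on the order of task completions and launches tasks only when none is running. There is a random length, independent of the distribution, for which an MDS code has no greater expected cost and stochastically no greater latency.

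2) *When is a fixed length enough?* For finite means, a fixed length dominates all such schemes that launch the same number of tasks at once, at every job size, exactly when the tail is log-convex on its support.

3) *What can a fully adaptive policy gain?* For positive execution times and $k\ge300$, it gains at most a factor $1+O(\sqrt{\ln k/k})$ over a random choice between two coded schemes with periodic relaunch. The bound is uniform in the distribution, and its order is sharp.

## I. Introduction

A distributed job ends when enough of its parallel tasks have finished, so a few slow tasks can set its running time. Redundant tasks shorten this wait but occupy servers. A mitigation scheme is therefore judged by its *latency*, the time to finish the job, and its *cost*, the total server time that it uses. Redundancy may consist of replicas or of erasure coded tasks [2]. With an MDS code, any $k$ of the $n$ launched tasks suffice.

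Aktaş and Soljanin [1, Thm. 6] compare $c$ replicas per task with an MDS code of length $(c+1)k$. For shifted-exponential and Pareto execution times they find that coding is no worse in either metric. The latency comparison holds for every distribution, but the cost comparison does not. Replication frees $c$ servers at each completion, while the code holds its unfinished tasks until the job ends. We give an example in which no fixed code length matches replication in both metrics.

Other analyses also depend on the distribution. Joshi, Soljanin and Wornell [3] relate the cost of redundancy to log-concavity or log-convexity of the tail. Wang, Joshi and Wornell [4] study replicating the stragglers once a given fraction of the tasks has finished, and Badita, Parag and Aggarwal [5] study launching replicas at several times. Duffy and Shneer [6] show that MDS codes improve the latency tail in a mean-field queueing model with exponential service times.

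Canceling tasks at completion times is known in life testing as progressive Type-II censoring [7], where cost and latency correspond to total time on test and test duration. Censoring plans with the same sample size have been compared there under monotone hazard rates [8]. For a single task, Luby, Sinclair and Zuckerman [9] found the relaunch time that minimizes cost. We are not aware of an earlier comparison of coding and replication, in both cost and latency, that holds for all distributions.

The paper is organized as follows. Sec. II gives the model. Sec. III states the main theorem and applies it to replication. Sec. IV treats codes of fixed length, Sec. V treats policies that use a clock, and Sec. VI concludes. Proofs are in the Appendix.

**Summary of observations.** With i.i.d. execution times, the advantage of coding does not depend on the shape of the tail, provided that the code length may be random. Early cancellation, non-MDS codes, and relaunch of all remaining tasks at a completion can each be replaced by a random length, with no loss in expected cost or latency. Timers cannot always be replaced in this way. For large jobs, however, one periodic timer is nearly optimal, and for a fixed positive distribution with finite mean no timer is needed in the limit.

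## II. System Model

Every launched task has an independent execution time distributed as a finite random variable $X\ge0$, with distribution function $F$ and tail $\bar F=1-F$. A job of $k$ tasks needs at least $k$ completed tasks. Depending on the code, it may need more, or particular ones. MDS codes of every length are available, as they are for linear computations over the reals.

The latency $T$ is the completion time of the job. The cost $C$ is the sum of the task lifetimes, each measured from launch to completion or cancellation. This is the cost with task cancellation of [1]. Launching, canceling and decoding take no time, and a canceled task cannot be resumed.

### A. Policies and clock-free schemes

A *policy* acts at time $0$, at completions, and when a timer that it has set expires. It may launch finitely many tasks, cancel running tasks, and set a timer. Its decisions may depend on $F$, the observed history and an independent random seed. It must finish the job after finitely many actions, almost surely.

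A policy is a *clock-free scheme* if it has two properties:

1. It sets no timers, and its decisions depend only on the seed and on which tasks have completed, in which order. Simultaneous completions are presented to it one at a time, in uniformly random order.
2. It launches tasks only when none is running, possibly because it has just canceled them all.

Tasks launched together form a *round*. A scheme is *lean* if it always ends at its $k$th completion.

Zero-delay replication is clock-free and lean. So is any linear code of dimension $k$ launched at time $0$, if a task is canceled once it lies in the span of the completed ones. So are the single-fork policies of [4] that kill the original copies.

The scheme $\mathrm{MDS}(n)$ launches $n\ge k$ coded tasks and cancels nothing until $k$ have completed. Its cost and latency are $C_n$ and $T_n$. The *random-length* scheme $\mathrm{MDS}(N)$ first draws $N\ge k$, independently of the execution times, and then runs $\mathrm{MDS}(N)$ with that length.

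### B. Notation and tools for analysis

$X_{n:i}$ is the $i$th smallest of $n$ independent copies of $X$. With $F^{-1}$ the left-continuous quantile function, put
$$Q(h)=F^{-1}(1-e^{-h}),\qquad h>0.$$
We write each execution time as $Q(E)$ with $E\sim\mathrm{Exp}(1)$, and we break ties by $E$. The variables $E$ measure *virtual time* from the start of a round. A task that ends at virtual time $h$ has real lifetime $Q(h)$.

The *profile* $g_S(h)$ of a clock-free scheme $S$ is the expected number of its tasks whose virtual lifetime exceeds $h$. It does not depend on $F$, and
$$\mathbb E[C_S]=\int_{(0,\infty)}Q(h)\,d(-g_S)(h).\tag{1}$$

A *plan* is a sequence of integers $a_0>a_1>\dots>a_{k-1}>a_k=0$. It describes a single round in which $a_i$ tasks run after the $i$th completion. The virtual times between completions are then independent exponentials with rates $a_0,\dots,a_{k-1}$.

The plan of $\mathrm{MDS}(k+m)$ is $a_i=k+m-i$ for $i<k$. We denote its profile by $g_m$. Its virtual latency has density
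$$f_m(h)=k\binom{k+m}{k}e^{-(m+1)h}(1-e^{-h})^{k-1}.\tag{2}$$

## III. Coding vs. Replication

**Consider replacing a clock-free scheme by an MDS code whose length is drawn at random.**

**Theorem 1.** *Let $k\ge1$ and let $S$ be a clock-free scheme. There is a random integer $N\ge k$, whose law depends only on $S$, such that for every distribution $F$,*
$$\mathbb E[C_N]\le \mathbb E[C_S],\qquad \Pr\{T_N>t\}\le\Pr\{T_S>t\}\quad\text{for all }t.\tag{3}$$
*Moreover:*

*(a) If $S$ is lean, the expected costs are equal for every $F$, and no other law of $N$ satisfies the cost inequality for every $F$.*

*(b) If $S$ is not itself a random-length MDS scheme, $F$ is continuous and $\mathbb E[T_S]<\infty$, then $\mathbb E[T_N]<\mathbb E[T_S]$.*

The proof chooses $N$ so that the two schemes have the same profile. It then shows that, among plans and their mixtures with a given profile, the MDS mixture finishes first.

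Since $N$ does not depend on $F$, the scheduler needs no estimate of the distribution. For the same reason, (3) still holds when $F$ is itself random, as when all tasks share a random job size.

Call a clock-free scheme *improvable* if another one has no greater expected cost and latency for every $F$, and is strictly better in one of them for some $F$.

**Corollary 1.** *The clock-free schemes that are not improvable are exactly the random-length MDS schemes.*

**Consider a job that launches $c$ replicas with each task and cancels the other copies of a task when one finishes.**

**Theorem 2.** *For $k\ge2$ and $c\ge1$, the length in Theorem 1 has law*
$$\Pr\{N=n\}=\frac{c(c+1)}{n-k}\binom{n-c-2}{k-2}\Big/\binom nk,\qquad n\ge k+c,\tag{4}$$
*and $\mathbb E[N]=(c+1)k$. For every $F$, the order statistic $X_{N:k+1}$ has the law of $X_{c+1:2}$. Hence*
$$\mathbb E[T_N]\le\mathbb E[X_{c+1:2}]\quad\text{for every }k.\tag{5}$$

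The code launches as many tasks as replication on average, and has exactly the same expected cost. The bound (5) does not depend on $k$, whereas the latency of replication diverges with $k$ whenever $X$ is unbounded. For $c=1$, (4) reads
$$\Pr\{N=n\}=\frac{2k(k-1)}{n(n-1)(n-2)},\qquad n\ge k+1.$$

**Example.** Let $k=2$, $c=1$, and let $X$ be uniform on $[0,1]$. Replication has expected cost $4/3$ and latency $7/15$. The scheme $\mathrm{MDS}(n)$ has expected cost $(2n-1)/(n+1)$ and latency $2/(n+1)$. It is slower than replication for $n\le3$ and more expensive for $n\ge4$, so no fixed length matches replication. The random length (4) gives cost $4/3$ and latency $4/9$.

## IV. When the Code Length Is Fixed

Among single-round schemes with $n$ tasks, $\mathrm{MDS}(n)$ has the least latency on every sample path. Only the cost is in question.

**Theorem 3.** *Suppose $\mathbb E[X]<\infty$. The following are equivalent.*

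*(i) For all $n\ge k\ge1$, $\mathrm{MDS}(n)$ has the least expected cost among single-round clock-free schemes that launch $n$ tasks.*

*(ii) $Q$ is convex on $(0,\infty)$.*

*If $Q$ is affine, all lean single-round schemes with $n$ tasks have the same expected cost.*

Condition (ii) says that $\bar F$ is log-convex on its support. Pareto times have $Q(h)=se^{h/\alpha}$, and shifted-exponential times have $Q(h)=s+h/\mu$. Theorem 3 thus contains [1, Thm. 6], with equal costs in the shifted-exponential case.

Comparisons like (ii)$\Rightarrow$(i) are known for censoring plans [7], [8], and we do not claim that direction as new. The converse marks the limit of the fixed-length comparison.

## V. Redundancy Together with Timed Relaunch

Theorem 1 does not extend to policies with timers. Let $X$ equal $1$ or $L>1$ with equal probability. Relaunching the unfinished tasks at every integer time has expected cost $2k$. The expected cost of $\mathrm{MDS}(n)$ is at least $n+(L-1)2^{-n}$, and the minimum of this over $n$ diverges with $L$. We show that one periodic timer closes almost all of this gap.

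Throughout this section $X>0$ almost surely. For $F(\Delta)>0$, the scheme $\mathrm{Rel}(n,\Delta)$ launches $n\ge k$ coded tasks, replaces the unfinished ones by fresh copies at each multiple of $\Delta$, and stops at the $k$th completion. It is the scheme of [1, Sec. VI-A] with the relaunch repeated.

For a policy $\pi$ and a weight $\lambda>0$, define
$$\Phi_\lambda(\pi)=\frac{\mathbb E[C_\pi]}{k}+\lambda\,\mathbb E[T_\pi],\qquad
\varphi(\tau)=\frac{\mathbb E[\min(X,\tau)]}{F(\tau)},\qquad
J(\lambda)=\inf_{\tau:\,F(\tau)>0}\{\varphi(\tau)+\lambda\tau\}.$$
The ratio $\varphi(\tau)$ is the cost per completion under timeout $\tau$, as in [9]. Put $\varepsilon_k=\sqrt{2\ln k/k}$.

**Consider an arbitrary policy, which may know $F$ and may launch or cancel tasks at any time.**

**Theorem 4.** *Let $X>0$ and $k\ge300$. For every $\lambda>0$,*
$$(1-3\varepsilon_k)J(\lambda)\le\inf_\pi\Phi_\lambda(\pi)\le\inf_{n,\Delta}\Phi_\lambda(\mathrm{Rel}(n,\Delta))\le\frac{k+1}{(k-1)(1-\varepsilon_k)}J(\lambda).\tag{6}$$
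*For every policy $\pi$ with finite expected cost and latency, some random choice between two schemes $\mathrm{Rel}(n,\Delta)$ has expected cost and latency each at most $(1-5\varepsilon_k)^{-1}$ times those of $\pi$.*

*If $F$ is fixed and has finite mean, then $\inf_n\Phi_\lambda(\mathrm{MDS}(n))\to J(\lambda)$ as $k\to\infty$.*

The two schemes may depend on $F$, but the factor does not. It was observed numerically in [1] that delaying coded tasks is a poor way to reduce cost. The last statement of Theorem 4 proves an asymptotic form of this observation, against all policies. The order of the factor cannot be reduced.

**Theorem 5.** *For every sufficiently large $k$, there are a three-point distribution on $(0,\infty)$ and a policy $\pi$ such that*
$$\Phi_1(\mathrm{Rel}(n,\Delta))\ge(1+\varepsilon_k/5)\,\Phi_1(\pi)\qquad\text{for all }n,\Delta.$$

## VI. Conclusions

For i.i.d. execution times we obtained three guidelines.

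i) Any clock-free scheme, including replication, can be replaced by a random-length MDS code with no loss in expected cost or latency, and without knowing the distribution.

ii) For finite means, keeping the length fixed is safe against all single-round clock-free schemes of that size exactly when the tail is log-convex on its support.

iii) For positive execution times and large jobs, coding with periodic relaunch is within a factor $1+O(\sqrt{\ln k/k})$ of every policy.

Our guarantees concern expected cost, not its variability. The length (4) is unbounded and has infinite variance. By Theorem 1(a), this cannot be avoided if one law is to match replication for all distributions. The model also omits decoding time, queueing, and the effect of redundant load on $F$ studied in [1, Sec. IV].

## Appendix

For a plan, let $q_i(h)$ be the probability of exactly $i$ completions by virtual time $h$. The $(i+1)$th completion has density $a_iq_i$. The profile therefore satisfies
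$$g=\sum_{i<k}a_iq_i,\qquad \int_0^h g=\sum_{i\le k}i\,q_i(h),\qquad\int_0^\infty g=k.\tag{7}$$
The scheme $\mathrm{MDS}(k+m)$ is unfinished at virtual time $h$ exactly when at least $m+1$ of the variables $E$ exceed $h$. Hence
$$e^{-(m+1)h}\le g_m(h)\le (k+m)\binom{k+m}{k-1}e^{-(m+1)h}.\tag{8}$$

We use three lemmas. The first step in the proof of Lemma 1 is Popoviciu's refinement of divided differences; see [10].

**Lemma 1.** *Let $1\le i\le k$, and let $b_1>\dots>b_i\ge1$ be integers. A sum of independent exponentials with these rates has density $\sum_{m\ge b_i-1}w_mf_m$ for some probability vector $(w_m)$.*

*Proof.* Put $P_{m,i}(z)=\prod_{l=1}^i(z+m+l)^{-1}$ for $z\ge0$. The Laplace transform of $f_m$ is a positive multiple of $P_{m,k}$.

If the rates are not consecutive, choose a missing integer $x\in(b_i,b_1)$ and write $x=\theta b_1+(1-\theta)b_i$. Multiply $\prod_l(z+b_l)^{-1}$ by
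$$1=\theta\,\frac{z+b_1}{z+x}+(1-\theta)\,\frac{z+b_i}{z+x}.$$
This gives a convex combination of two products of the same form. Each has $i$ distinct integer rates in $[b_i,b_1]$, with a smaller range. Repeating the step, we reach a convex combination of functions $P_{m,i}$ with $m\ge b_i-1$.

Next, $P_{m,i}-P_{m+1,i}=iP_{m,i+1}$, so $P_{m,i}=i\sum_{j\ge m}P_{j,i+1}$. Applying this $k-i$ times gives a nonnegative combination of the $P_{m,k}$ with $m\ge b_i-1$. Uniqueness of Laplace transforms gives the density, and setting $z=0$ shows that the weights sum to one. ∎

**Lemma 2.** *Let a plan have profile $g$, and let $A(h)=q_k(h)$ be the probability that it finishes by virtual time $h>0$. Then*
$$A(h)\le\Psi_h(g):=(1-e^{-h})^k\left[1-\int_h^\infty\frac{g(x)-(e^x-1)^{-1}\int_0^xg}{(1-e^{-x})^k}\,dx\right].\tag{9}$$
*Equality holds for MDS plans. For every other plan the inequality is strict.*

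*Proof.* For $t_1,\dots,t_i\in[0,h]$, let $r(x)$ count the points $t_l\le x$. Integrating over the unordered completion times gives
$$q_i(h)=\frac{a_0\cdots a_{i-1}}{i!}\int_{[0,h]^i}\exp\Big(-\int_0^ha_{r(x)}\,dx\Big)\,dt_1\cdots dt_i.$$
Add a point $t$ to a configuration of $i-1$ points. Since the plan is strictly decreasing, this lowers $a_{r(x)}$ by at least one for all $x\ge t$. The exponential is thus multiplied by at least $e^{h-t}$. Integrating over $t\in[0,h]$,
$$i\,q_i(h)\ge(e^h-1)\,a_{i-1}q_{i-1}(h),\qquad 1\le i\le k-1.\tag{10}$$
For an MDS plan all of these are equalities. For any other plan, $a_{i-1}-a_i\ge2$ for some $i\le k-1$. For that $i$, the decrease is at least two after the last point, so (10) is strict.

Sum (10) over $i$, and use (7) and $A'=a_{k-1}q_{k-1}$. The result is
$$\int_0^hg-kA\ge(e^h-1)(g-A').$$
Equivalently,
$$\frac{d}{dh}\,\frac{A}{(1-e^{-h})^k}=\frac{A'-kA/(e^h-1)}{(1-e^{-h})^k}\ \ge\ \frac{g-(e^h-1)^{-1}\int_0^hg}{(1-e^{-h})^k}.$$
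Integrating from $h$ to $\infty$, where $A$ tends to one, gives (9) together with its equality cases. ∎

**Lemma 3.** *Let $X>0$. Suppose that $\beta,t>0$ and that $\mathbb E[\min(X,\tau)]\ge\beta F(\tau)$ for all $\tau\in[0,t]$. Then every policy satisfies*
$$\mathbb E\big[e^{-\eta C};\,T\le t\big]\le(1+\eta\beta)^{-k}\qquad\text{for all }\eta>0.$$

*Proof.* The function $D(\tau)=\mathbb E[\min(X,\tau)]-\beta F(\tau)$ is nonnegative on $[0,t]$ and vanishes at $0$. Integration by parts gives $\int_{(0,v]}e^{-\eta x}\,dD(x)\ge0$ for $v\le t$. Hence
$$1-\mathbb E\big[e^{-\eta\min(X,v)}\big]=\eta\int_0^ve^{-\eta x}\bar F(x)\,dx\ge\eta\beta\,\mathbb E\big[e^{-\eta X};X\le v\big].$$
With $\ell(x)=(1+\eta\beta)e^{-\eta x}$, this says that
$$W(v):=1-\mathbb E[\ell(X);X\le v]\ge e^{-\eta v}\bar F(v).\tag{11}$$

Give a completed task the weight $\ell(X)$, and give a task that is unfinished at age $v$ the weight $W(v)/\bar F(v)$. A new task has weight one. If a task is unfinished at age $v$, its expected weight at age $w\in[v,t]$ is at most
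$$\frac{\mathbb E[\ell(X);v<X\le w]+W(w)}{\bar F(v)}=\frac{W(v)}{\bar F(v)}.$$
So the weight of a running task is a nonnegative right-continuous supermartingale in its age. We freeze the weight when the task is canceled.

Given the history at an action of the policy, the residual times of the running tasks are independent, each with its conditional law. The product of all weights is therefore a supermartingale until the next action, and the actions themselves do not change it. By optional stopping and Fatou's lemma, its mean at time $\min(T,t)$ is at most one. On $\{T\le t\}$ at least $k$ tasks have completed, so by (11) the product is at least $(1+\eta\beta)^ke^{-\eta C}$. ∎

### A. Proof of Theorem 1

We reduce the scheme to a single plan, match the profile of that plan, and then compare latencies.

**Reduction to a plan.** First, give $S$ MDS coded tasks and stop it at its $k$th completion. Neither cost nor latency increases on any sample path, and nothing changes if $S$ is lean.

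When $a$ tasks are running, the virtual time to the next completion is $\mathrm{Exp}(a)$. The identity of the finishing task is uniform and independent of that time. Decisions depend only on these identities and the seed. Conditionally on them, the virtual spacings are therefore independent exponentials, with rates equal to the numbers of running tasks. Thus the stopped scheme is a countable mixture, with weights independent of $F$, of fixed lists of independent rounds. Each round follows a plan, and the numbers of completions in the rounds add up to $k$.

Given such a list, launch all of its rounds at time $0$, and let each react only to its own completions. Every lifetime is unchanged, and the latency falls from the sum of the round durations to their maximum. The result is a lean single-round clock-free scheme. By the preceding paragraph it is a mixture of plans.

Mixtures of random-length MDS schemes are again of that form. It therefore suffices to match the profile and dominate the latency of one plan.

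**Cost.** At its $(i+1)$th completion the plan cancels $d_i=a_i-a_{i+1}-1\ge0$ tasks. Put
$$\nu=\sum_{i<k}d_i\,a_iq_i.$$
The forward equations are $q_i'=a_{i-1}q_{i-1}-a_iq_i$, with the first term absent for $i=0$. They give $g'=-g-\nu$. So $e^hg(h)$ decreases to a limit $\kappa\ge0$, and
$$e^hg(h)=\kappa+\int_h^\infty e^x\nu(x)\,dx.\tag{12}$$
For $\mathrm{MDS}(k+m)$ with $m\ge1$ we have $\nu=mf_m$, and $\kappa=0$ by (8). For $m=0$ we have $g_0(h)=ke^{-h}$.

The function $a_iq_i$ is the density of a sum of independent exponentials with rates $a_0>\dots>a_i$. If $d_i>0$, then $a_i\ge2$. Lemma 1 therefore gives numbers $p_m\ge0$ such that
$$\nu=\sum_{m\ge1}p_m\,m f_m.\tag{13}$$
Set $p_0=\kappa/k$. Substituting (13) into (12) gives
$$g=\sum_{m\ge0}p_m\,g_m.\tag{14}$$
Every profile in (14) has integral $k$, by (7). Hence $\sum_mp_m=1$.

Let $\Pr\{N=k+m\}=p_m$. By (14), $\mathrm{MDS}(N)$ has the same profile as the plan. By (1), it has the same expected cost for every $F$.

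**Latency.** Let $A_m$ be the distribution function of $f_m$. The functional $\Psi_h$ is affine. It commutes with the mixture (14), by Tonelli's theorem applied separately to the two terms of its integral. Lemma 2 gives
$$A(h)\le\Psi_h(g)=\sum_mp_m\Psi_h(g_m)=\sum_mp_mA_m(h).\tag{15}$$
So the virtual latency of $\mathrm{MDS}(N)$ is stochastically no greater than that of the plan. Applying the nondecreasing map $Q$ completes the proof of (3).

**Uniqueness, (a).** For lean $S$ the reductions preserve the profile, so the expected costs are equal. Suppose that a law $(p_m')$ also satisfies the cost inequality for every $F$.

Take $\Pr\{X=1\}=e^{-h}=1-\Pr\{X=0\}$. Then $Q(x)=\mathbf 1\{x>h\}$, and (1) gives
$$\sum_m p_m'g_m(h)\le\sum_m p_mg_m(h)\qquad\text{for all }h>0.$$
Both sides have integral $k$, so they agree almost everywhere. If the laws differ, let $m$ be the least index with $p_m\ne p_m'$. By (8), as $h\to\infty$ the term $(p_m-p'_m)g_m(h)$ has order $e^{-(m+1)h}$, while all later terms together are $O(e^{-(m+2)h})$. This is a contradiction.

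**Strictness, (b).** If $F$ is continuous, $Q$ is positive and strictly increasing. If $S$ is not a random-length MDS scheme, then with positive probability it does one of three things:

- It continues after its $k$th completion.
- It uses more than one round.
- It follows a plan that is not MDS.

In the first two cases the reduction strictly lowers the latency. In the third, (15) is strict for all $h>0$. Since $\mathbb E[T_S]<\infty$, the expected latency strictly decreases. ∎

### B. Proof of Corollary 1

A scheme that is not a random-length MDS scheme is improvable by Theorem 1, with a strict gain in latency when $X$ is uniform.

Conversely, suppose that $S$ is at least as good as $\mathrm{MDS}(N)$ for every $F$. Let $N'$ be the length that Theorem 1 assigns to $S$. Then $\mathbb E[C_{N'}]\le\mathbb E[C_S]\le\mathbb E[C_N]$ for every $F$. By part (a), applied to the lean scheme $\mathrm{MDS}(N)$, the lengths $N'$ and $N$ have the same law. By (3), $S$ is never strictly better than $\mathrm{MDS}(N)$. ∎

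### C. Proof of Theorem 2

Here we solve (13) for the plan $a_i=(c+1)(k-i)$.

**Law of the length.** Write $u=e^{-h}$. The profile of replication is $g=k(c+1)u^{c+1}$. Hence $\kappa=0$ and $\nu=-g'-g=kc(c+1)u^{c+1}$. By (2), equation (13) becomes
$$\sum_{m\ge1}p_m\,m\binom{k+m}{k}u^m=\frac{c(c+1)u^c}{(1-u)^{k-1}}=c(c+1)\sum_{m\ge c}\binom{m-c+k-2}{k-2}u^m.$$
Comparing coefficients with $n=k+m$ gives (4). Letting $h\downarrow0$ in (14) gives $\mathbb E[N]=(c+1)k$.

**Latency.** For $m\ge1$, the $(k+1)$th smallest of $k+m$ standard exponentials has density
$$m\binom{k+m}{k}u^m(1-u)^k=\frac{e^h-1}{k}\,mf_m(h).$$
Averaging with the weights $p_m$ gives $(e^h-1)\nu/k=c(c+1)u^c(1-u)$. This is the density of the second smallest of $c+1$ standard exponentials. Applying $Q$ gives the equality in law, and $T_N=X_{N:k}\le X_{N:k+1}$ gives (5). ∎

### D. Proof of Theorem 3

Sufficiency follows from a comparison of profiles, and necessity from a comparison with two separate MDS codes.

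**Sufficiency.** By the reduction in Appendix A, it is enough to consider a plan with $a_0=n$. Let $Q'$ be the right derivative of $Q$, and put $G(h)=\int_h^\infty g$. By (1), (7) and Tonelli's theorem,
$$\mathbb E[C]=nQ(0+)+\int_0^\infty Q'g=nQ(0+)+kQ'(0+)+\int_{(0,\infty)}G\,dQ'.$$
By (7), $G(h)$ is $k$ minus the expected number of completions by virtual time $h$. Since $a_i\le n-i$, the MDS plan has the largest rate at every stage, so it minimizes $G(h)$ for every $h$. The measure $dQ'$ is nonnegative, which proves (i). If $Q$ is affine, the last integral vanishes for every plan.

**Necessity.** Let $C_{n,k}$ be the cost of $\mathrm{MDS}(n)$ when $k$ completions are required, and put $\rho(y)=\mathbb E[\min(X,F^{-1}(y))]$. Suppose $k/n\to y\in(0,1)$, where $F^{-1}$ is continuous at $y$. Then $X_{n:k}\to F^{-1}(y)$ in probability, and dominated convergence gives
$$\mathbb E[C_{n,k}]/n=\mathbb E[\min(X_1,X_{n:k})]\to\rho(y).$$

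Two independent MDS codes of length $n$, requiring $k_1$ and $k_2$ completions, form a single-round clock-free scheme. So (i) implies
$$\mathbb E[C_{2n,k_1+k_2}]\le\mathbb E[C_{n,k_1}]+\mathbb E[C_{n,k_2}].$$
In the limit, $2\rho((y_1+y_2)/2)\le\rho(y_1)+\rho(y_2)$ whenever all three arguments are continuity points. There are only countably many discontinuities and $\rho$ is left-continuous, so the inequality holds for all $y_1,y_2\in(0,1)$.

A monotone midpoint-convex function is convex. Since $d\rho(y)=(1-y)\,dF^{-1}(y)$, the function $Q$ is locally absolutely continuous, with $Q'(h)=\rho'(1-e^{-h})$ almost everywhere. This derivative is nondecreasing, which proves (ii). ∎

### E. Proof of Theorem 4

We prove the two bounds in (6) and then derive the other statements. Write $\varepsilon=\varepsilon_k$ and $J=J(\lambda)$. For $k\ge300$ we have $2/k<\varepsilon<1/5$ and $e^{-k\varepsilon^2/2}=1/k$.

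**Lower bound.** Assume $J>0$, since otherwise there is nothing to prove. For integers $1\le j<1/\varepsilon$, put
$$t_j=j\varepsilon J/\lambda,\qquad \beta_j=(1-j\varepsilon)J.$$
If $\tau\le t_j$ and $F(\tau)>0$, then $\varphi(\tau)\ge J-\lambda\tau\ge\beta_j$. Apply Lemma 3 with $1+\eta\beta_j=1/(1-\varepsilon)$. By Markov's inequality,
$$\Pr\{T\le t_j,\ C\le(1-\varepsilon)k\beta_j\}\le\big(e^{\varepsilon}(1-\varepsilon)\big)^k\le e^{-k\varepsilon^2/2}=1/k.$$
The union of these events has probability at most $1/(k\varepsilon)\le\varepsilon$.

Outside the union, let $j=\lceil\lambda T/(\varepsilon J)\rceil\ge1$. If $j\ge1/\varepsilon$, then $\lambda T\ge(1-\varepsilon)J$. Otherwise
$$C/k+\lambda T\ge(1-\varepsilon)(1-j\varepsilon)J+(j-1)\varepsilon J\ge(1-2\varepsilon)J.$$
Therefore $\Phi_\lambda(\pi)\ge(1-\varepsilon)(1-2\varepsilon)J\ge(1-3\varepsilon)J$.

**Upper bound.** Given $\Delta$, take $n=\lceil k/((1-\varepsilon)F(\Delta))\rceil$. A period that starts with $j<k$ completed tasks ends the job with probability
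$$\Pr\{\mathrm{Bin}(n-j,F(\Delta))\ge k-j\}\ge\Pr\{\mathrm{Bin}(n,F(\Delta))\ge k\}\ge1-1/k,$$
by the Chernoff bound. So the expected number of periods is at most $k/(k-1)$. Each period lasts at most $\Delta$, and its conditional expected cost is at most
$$n\,\mathbb E[\min(X,\Delta)]\le\frac{(k+1)\varphi(\Delta)}{1-\varepsilon}.$$
Taking the infimum over $\Delta$ gives the last inequality in (6).

**Both metrics at once.** Let $\mathcal P$ be the set of points $(\mathbb E[C]/k,\mathbb E[T])$ of the schemes $\mathrm{Rel}(n,\Delta)$, and let $z$ be the corresponding point of $\pi$. Both coordinates of $z$ are positive. By (6), every weight vector $w$ with positive entries satisfies
$$\inf_{x\in\mathcal P}w\cdot x\le K\,w\cdot z,\qquad K=\frac{k+1}{(k-1)(1-\varepsilon)(1-3\varepsilon)}<\frac1{1-5\varepsilon}.$$
Adding a small amount to both weights and letting it vanish extends this to all $w\ge0$.

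Suppose that $z/(1-5\varepsilon)$ lies outside the convex set $\operatorname{conv}\mathcal P+[0,\infty)^2$. A separating line then has a nonzero normal $w\ge0$, which contradicts the last display. Hence some point of $\operatorname{conv}\mathcal P$ is at most $z/(1-5\varepsilon)$ in both coordinates.

By Carathéodory's theorem, that point lies in a triangle with vertices in $\mathcal P$. Lowering its second coordinate until it meets an edge gives a mixture of two schemes.

**No relaunch in the limit.** Fix $\gamma\in(0,1)$ and $\tau$ with $F(\tau)>0$, and let $n=\lceil k/((1-\gamma)F(\tau))\rceil$. We have
$$(T_n-\tau)^+\le\sum_{i=1}^nX_i\,\mathbf 1\{\text{fewer than }k\text{ of the other tasks have execution time}\le\tau\}.$$
The mean of the right side is $n\,\mathbb E[X]\Pr\{\mathrm{Bin}(n-1,F(\tau))<k\}$, which decays exponentially in $k$. Also,
$$C_n\le\sum_i\min(X_i,\tau)+n(T_n-\tau)^+.$$
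Hence $\limsup_k\Phi_\lambda(\mathrm{MDS}(n))\le\varphi(\tau)/(1-\gamma)+\lambda\tau$. Let $\gamma\downarrow0$ and take the infimum over $\tau$. The lower bound in (6) gives the matching limit. ∎

### F. Proof of Theorem 5

The example lets an adaptive policy repair a small shortfall with very short rounds, which a single period cannot imitate. Put $\sigma=k^{-3}$ and $\delta=4\sigma$. Let $X$ take the values $\delta$, $1$, $3$ with probabilities $\sigma$, $\tfrac12-\sigma$, $\tfrac12$.

**The policy.** Launch $2k$ coded tasks and cancel the unfinished ones at time $1$. Then run rounds of $k^3$ fresh coded tasks, each of duration $\delta$. Stop as soon as $k$ tasks have completed.

The expected shortfall at time $1$ is at most the standard deviation of $\mathrm{Bin}(2k,\tfrac12)$, which is below $\sqrt k$. Each later round costs $4$ and yields a completion with probability above $1/2$. At most $2\sqrt k$ such rounds are needed on average, so for large $k$,
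$$\Phi_1(\pi)\le3+9/\sqrt k.\tag{16}$$

**Short periods.** If $\delta\le\Delta<1$, only tasks with $X=\delta$ complete. By Wald's identity at least $k/\sigma$ tasks are launched on average, and each runs for at least $\delta$. Hence $\Phi_1\ge4$.

**Long codes.** Let $\Delta\ge1$ and $n>4k$. If $n\sigma\ge7k/8$, then $C\ge n\delta\ge3.5k$. Otherwise, by Chebyshev's inequality, fewer than $k$ tasks complete at time $\delta$ with probability at least $1-56/k$. On that event $T\ge1$ and $C\ge n-k>3k$. In both cases $\Phi_1\ge3.5$ for large $k$.

**The remaining case.** Let $\Delta\ge1$ and $n\le4k$. A check at the three atoms shows that $\mathbb E[\min(X,\tau)]\ge2(1-\sigma)F(\tau)$ for all $\tau$. Use Lemma 3 with $t\to\infty$, apply Jensen's inequality, and let $\eta\downarrow0$. This gives $\mathbb E[C]\ge2(1-\sigma)k$.

At most $8k$ tasks are launched before time $2$. With probability at least $1-8k^{-2}$, none of them has $X=\delta$. On that event $C\ge n$ and $T\ge1$, and $T\ge2$ unless at least $k$ of the first $n$ tasks have $X\le1$. Therefore
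$$\Phi_1\ge\max\{n/k,2\}+1+\Pr\{\mathrm{Bin}(n,\tfrac12)<k\}-O(k^{-2}).$$

If $n\ge2k+\sqrt{k\ln k}$, the right side is at least $3+\sqrt{\ln k/k}-O(k^{-2})$. Otherwise the binomial probability is at least its value at $n=\lceil2k+\sqrt{k\ln k}\rceil$. There the threshold $k$ lies $(1+o(1))\sqrt{(\ln k)/2}$ standard deviations below the mean. By the Berry–Esseen theorem the probability is $k^{-1/4+o(1)}$, which exceeds $\sqrt{\ln k/k}$ for large $k$.

Thus, uniformly in $n$ and $\Delta$,
$$\Phi_1(\mathrm{Rel}(n,\Delta))\ge3+(1-o(1))\sqrt{\ln k/k}.$$
Dividing by (16) gives a ratio of at least $1+\big(\tfrac1{3\sqrt2}-o(1)\big)\varepsilon_k$, which exceeds $1+\varepsilon_k/5$ for large $k$. ∎
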